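# Balanced Coverings Can Be Superpolynomially Smaller than Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem of Margot, Baudry, Guilloux and Wintenberger for covering estimators restricts the ratio between the largest and the smallest number of rules active at a point. We ask how many rules a covering can save when this ratio is exactly one. Let the features be uniform on $[0,1)^d$. For large $d$ and all sufficiently large $N$, we construct a regression function that is constant on each of at most $N$ hyperrectangles, which together cover every point the same number of times. Yet any consistent estimator that is piecewise constant on disjoint hyperrectangles eventually needs more than $N^{d^{1/3-o(1)}}$ of them. If $d$ may grow with $N$, the bound becomes $N^{(\log N)^{1/2-o(1)}}$. For coverings of the same exact kind extracted from $T$ trees, without the balance requirement, we show that the largest exponent is of order $T$ once $d\ge T^4$.

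The lower bounds concern consistency: the risk that they guarantee is positive but exponentially small in the dimension. The main proof combines a congruence modulo a prime with a non-negative unbiased estimator obtained by inverse sampling.

***Keywords:*** Nonparametric regression, Rule-based algorithm, Data-dependent covering, Redundancy, Lower bound.

## 1 Introduction

Let $(\mathbf X,Y)$ follow the regression model
$$Y=g^*(\mathbf X)+Z,$$
under two assumptions:

- **(A1)** $Z$ is centered, bounded and independent of $\mathbf X$, with variance $\sigma^2$;
- **(A2)** $\mathbf X$ is uniform on $[0,1)^d$.

The excess risk of a function $g$ is $\ell(g^*,g)=\int_{[0,1)^d}(g-g^*)^2$. Estimators $g_n$ built from $n$ independent observations are *consistent* if $\ell(g^*,g_n)\to0$ in probability. We compare the number of rules needed for consistency when the rules may overlap and when they may not.

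### 1.1 Coverings, partitions and redundancy

A *rule* is a hyperrectangle, that is, a product of $d$ subintervals of $[0,1)$. Let $\mathcal C$ be a finite set of rules covering $[0,1)^d$. Its *maximal and minimal redundancies* are
$$M(\mathcal C)=\max_{\mathbf x}\#\{\mathbf r\in\mathcal C:\mathbf x\in\mathbf r\},\qquad m(\mathcal C)=\min_{\mathbf x}\#\{\mathbf r\in\mathcal C:\mathbf x\in\mathbf r\}.$$
Points that activate the same rules form a cell of the *generated partition* $\mathcal P(\mathcal C)$. The covering estimator of Margot et al. (2019) averages the responses within these cells.

That paper argues that coverings are easier to interpret because they use fewer rules. Its Proposition 2.1 gives a task for which a covering needs $2$ rules and a partition needs $2d+1$. Its consistency theorem, however, requires the rules to be nearly homogeneous. Through condition (H6), it also bounds the ratio $M/m$, so as to keep the covering close to a partition.

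The strictest form of that condition is $M(\mathcal C)=m(\mathcal C)$. We call such a covering **balanced**. The obvious examples are superpositions of partitions, such as all the leaves of a forest. They save nothing, since any one of the partitions could be used alone. We show that other balanced coverings save more than any fixed polynomial factor.

### 1.2 The price of disjointness

For binary features and unrestricted overlap, the comparison is classical. Jukna et al. (1999) gave a superpolynomial gap between coverings and decision trees, and Ehrenfeucht and Haussler (1989) gave a quasi-polynomial upper bound. The standard AND–OR example, recalled in Section 4.1, has a redundancy ratio that grows exponentially with the exponent gained.

Restricted overlap has been studied in several forms. Göös et al. (2022) show that a union of two disjoint families can be costly to rewrite as one, but their families cover only one level set. Filmus et al. (2024) study bounded overlap in proof complexity. Balanced coverings are the geometric counterpart of exact representations by conical juntas (Göös et al., 2016) and of zero-error solutions of the partition linear program (Jain and Klauck, 2010). The closest work that we know is Watson (2016), on non-negative rank versus binary rank. It obtains an exponential gap for partial Boolean matrices, but only a constant factor for total ones. We know of no earlier superpolynomial gap between balanced coverings and partitions for an everywhere defined function.

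Several ingredients of our proofs are borrowed.

- The discrete function of Section 3.1 adapts the cheat sheets of Aaronson et al. (2016). They follow the pointer functions of Göös et al. (2018), and were applied to partitions by Ambainis et al. (2016).
- Periodic repetition is a standard device for binary space partitions (Paterson and Yao, 1992).
- Counting pairs of different letters echoes the algorithm of Deutsch and Jozsa (1992), and our congruence is the one behind the lemma of Hegedűs (2010).
- Lemma 3.2 applies the conditioning of Blackwell (1947) to the inverse sampling of Haldane (1945).
- Section 3.4 uses Tseitin's parity principle, with a functional in the style of Grigoriev (1998).

The main new step is a recursion that keeps the covering exactly balanced on all inputs while amplifying an obstruction that only partitions face.

Section 2 states the results, Section 3 proves the two theorems, and Section 4 illustrates the constructions. Two routine proofs are given in the appendix.

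## 2 Parsimony under the redundancy condition

### 2.1 Exact coverings

**Definition 2.1.** A covering $\mathcal C$ of $[0,1)^d$ by distinct rules of positive volume is *exact* for $g^*$ if $g^*$ is constant on each rule.

We write $\mathcal G_J$ for the functions that are constant on each of at most $J$ disjoint rules, and constant on the complement of their union.

The class $\mathcal G_J$ contains the regression trees with $J$ leaves and the functions that are piecewise constant on a partition into $J$ hyperrectangles. It also allows a default prediction outside the rules. Trees always split one coordinate at a threshold.

**Proposition 2.1.** *Let $\mathcal C$ be an exact covering for $g^*$ with $N$ rules. Then $g^*\in\mathcal G_J$ for each of the following values of $J$:*

1. *$J=(2N+1)^d$;*
2. *$J=\binom Nm$, if $\mathcal C$ is balanced with redundancy $m$;*
3. *$J=(6dN)^T$, if every rule of $\mathcal C$ is a node of one of $T$ given trees.*

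The third case is that of the Covering Algorithm of Margot et al. (2019), whose rules come from a forest.

**Remark 1.** A balanced covering is a fractional partition, since $\sum_{\mathbf r}m^{-1}\mathbf 1_{\mathbf r}=1$. Suppose that a real signed measure gives mass at most one to every rule on which $g^*$ is constant. Its total mass is then at most $N/m$. Hence no argument that bounds partitions by weighing their cells can separate them from balanced coverings. We will count modulo a prime instead.

### 2.2 Main results

**Theorem 2.1.** *There are numbers $\rho_d,N_d,\varepsilon_d>0$ satisfying, as $d\to\infty$,*
$$\rho_d=d^{1/3-o(1)},\qquad \log N_d=d^{2/3+o(1)},\qquad \log(1/\varepsilon_d)=d^{1+o(1)},$$
*with the following property. For every sufficiently large $d$ and every $N\ge N_d$, there is a function $g^*:[0,1)^d\to\{-1,1\}$ of mean zero such that:*

1. *$g^*$ has a balanced exact covering with at most $N$ rules, whose redundancy depends only on $d$;*
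2. *$\ell(g^*,g)\ge\varepsilon_d$ for every $g\in\mathcal G_J$ with $J\le N^{\rho_d}$.*

Taking $N=N_d$ gives the exponent $\rho_d=(\log N)^{1/2-o(1)}$.

The second theorem drops the balance requirement and keeps the maximal redundancy small.

**Theorem 2.2.** *For every odd $T\ge3$ there are $N'_T,\varepsilon'_T>0$ with the following property. For $d\ge T^4$ and $N\ge N'_T$, there is a function $g^*:[0,1)^d\to\{-1,1\}$ of mean zero such that:*

1. *$g^*$ has an exact covering $\mathcal C$ by at most $N$ leaves of $T$ trees, so that $M(\mathcal C)\le T$;*
2. *$\ell(g^*,g)\ge\varepsilon'_T$ for every $g\in\mathcal G_J$ with $J\le N^{T/13}$.*

By Proposition 2.1, the exponent $T/13$ cannot be raised above $T$.

**Corollary 2.1.** *Assume (A1) and (A2), take $g^*$ and $\mathcal C$ from either theorem, and let $\rho$ be the corresponding exponent.*

1. *For every $\alpha\in(0,1/2)$, some sequence $\mathcal C_n\subseteq\mathcal C$ satisfies the assumptions of Theorem 2.1 of Margot et al. (2019). With probability tending to one, $\mathcal C_n=\mathcal C$ and all its rules are significant.*
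2. *If $g_n\in\mathcal G_{J_n}$ is consistent, with $J_n$ possibly random, then $\mathbb P(J_n>N^\rho)\to1$.*

**Remark 2.** The interpretability index of Margot et al. (2019) is the total number of tests in the rules. It is at most $dN$ for these coverings, and at least $J$ for $J\ge2$ disjoint non-empty rules. The separations therefore hold for this index too.

## 3 Proof of Theorems 2.1 and 2.2

A *subcube* of $\{0,1\}^b$ is obtained by fixing some coordinates. Their number is its *codimension*. For a function $\phi$ on a finite set, we write $\phi(S)=\sum_{z\in S}\phi(z)$.

### 3.1 From discrete schemes to coverings

**Definition 3.1.** Let $b,t,k$ be positive integers and $G>0$. A *$(b,t,k,G)$-scheme* consists of

- a finite list $\mathcal W$ of subcubes of $\{0,1\}^b$, with repetitions allowed, each member $W$ having a label $a(W)\in\{1,\dots,t\}$;
- sets $E_1,\dots,E_t\subseteq\{0,1\}^b$, called *targets*;
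- a function $\phi$ from $\{0,1\}^b$ to a field.

They must satisfy two conditions.

- **(S1)** The list covers $\{0,1\}^b$. Each $W$ has codimension at most $k$ and is disjoint from $E_a$ for all $a\ne a(W)$.
- **(S2)** We have $\phi(\{0,1\}^b)\ne0$. Every subcube $S$ with $\phi(S)\ne0$ has codimension at least $Gk$ or meets at least $G$ targets.

The redundancies $M(\mathcal W)$ and $m(\mathcal W)$ count repetitions.

**Proposition 3.1.** *Given a $(b,t,k,G)$-scheme and an integer $c\ge\max(2,b/k)$, put*
$$w=kc^2,\qquad d_0=bc^2+t+1,\qquad \varepsilon=\tfrac14\,2^{-bc^2}(2c)^{-wt}.$$
*For all integers $d\ge d_0$ and $s\ge1$, there are a function $g^*:[0,1)^d\to\{-1,1\}$ of mean zero and an exact covering $\mathcal C$ for it such that:*

*(a) $M(\mathcal C)=M(\mathcal W)$, $m(\mathcal C)=m(\mathcal W)$ and $\#\mathcal C\le4M(\mathcal W)(8cs^3)^w$;*

*(b) $\ell(g^*,g)\ge\varepsilon$ for all $g\in\mathcal G_J$ with $J\le3^{-d_0}s^{Gw}$.*

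The proof occupies the rest of this subsection.

**A discrete function.** For a binary $c\times c$ matrix $u$, let $\gamma(u)=1$ if some row contains only ones, and $\gamma(u)=0$ otherwise. A *certificate* is a subcube that either fixes one row to ones or fixes one entry of each row to zero. There are $c+c^c$ certificates. Each fixes $c$ entries and determines $\gamma$, and every matrix lies in at least one.

Let $U$ be the set of $b$-tuples of such matrices, and let
$$\Gamma(u_1,\dots,u_b)=(\gamma(u_1),\dots,\gamma(u_b)).$$
A product of $b$ certificates is a subcube of $U$ of codimension $bc\le w$, on which $\Gamma$ is constant. Let $\Sigma$ consist of these products and a blank symbol $\bot$. Then
$$\#\Sigma=1+(c+c^c)^b\le(2c)^{bc}\le(2c)^w.$$

On $\Omega=U\times\Sigma^t$, define
$$f(u,y)=\begin{cases}-1&\text{if, for some }a,\quad y_a\ne\bot,\ \ u\in y_a\ \text{ and }\ \Gamma(u)\in E_a,\\ +1&\text{otherwise.}\end{cases}$$
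The variables of $\Omega$ are the $bc^2$ matrix entries, each of *weight* $1$, and $y_1,\dots,y_t$, each of weight $w$. A non-empty product subset of $\Omega$ *constrains* a variable if it excludes one of its values. Its weight is the total weight of the variables that it constrains.

**Lemma 3.1.** *Suppose that disjoint product sets cover $U\times\{\bot\}^t$, and that $f=1$ on each of them. Then one of them has weight at least $Gw$.*

*Proof.* For a matrix $u$ with $|u|$ ones, put $\psi(u)=(-1)^{|u|+\gamma(u)}$, viewed in the field of the scheme. Summing row by row gives
$$\psi(\gamma^{-1}(0))=(-(-1)^c)^c=1.$$
If a subcube $A$ of matrices is not a single point, then $\sum_{u\in A}(-1)^{|u|}=0$. Equivalently,
$$\psi(A\cap\gamma^{-1}(0))=\psi(A\cap\gamma^{-1}(1)).\tag{3.1}$$
In particular, $\psi(\gamma^{-1}(1))=1$. The function
$$\Psi(u_1,\dots,u_b)=\phi(\Gamma(u_1,\dots,u_b))\prod_{i=1}^b\psi(u_i)$$
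therefore satisfies $\Psi(U)=\phi(\{0,1\}^b)\ne0$.

The product sets that meet $U\times\{\bot\}^t$ induce a partition of $U$. Hence one of them, written $A_1\times\dots\times A_b\times B_1\times\dots\times B_t$, has $\bot\in B_a$ for all $a$ and $\Psi(A)\ne0$, where $A=\prod_iA_i$.

Let $I$ be the set of indices for which $A_i$ is a single point. Let $S$ be the subcube that fixes $z_i=\gamma(A_i)$ for $i\in I$. For $i\notin I$, denote by $\lambda_i$ the common value in (3.1) for $A_i$. Then
$$0\ne\Psi(A)=\pm\,\phi(S)\prod_{i\notin I}\lambda_i.$$
Thus $\phi(S)\ne0$, and $\gamma$ takes both values on $A_i$ for every $i\notin I$. It follows that $\Gamma(A)=S$.

If $S$ meets $E_a$, choose $u\in A$ with $\Gamma(u)\in E_a$, and a product $\pi$ of certificates containing $u$. Setting $y_a=\pi$ and leaving the other $y$'s blank gives $f=-1$. Hence $\pi\notin B_a$, and $y_a$ is constrained. The weight of our product set is therefore at least
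$$c^2\operatorname{codim}(S)+w\,\#\{a:S\cap E_a\ne\emptyset\},$$
which is at least $Gw$ by (S2). ∎

**The regression function.** Assign a coordinate of $[0,1)^d$ to each of the $d_0-1$ variables of $\Omega$. For a variable $v$ of weight $w_v$, cut its coordinate into $s^{w_v}$ equal *periods*. Cut each period into equal *slots*, one for each value of $v$. All these intervals are half-open. Reading the slots defines a map $\omega:[0,1)^d\to\Omega$.

Using one further coordinate $x_0$, put
$$g^*(\mathbf x)=\begin{cases}f(\omega(\mathbf x))&\text{if }x_0<1/2,\\-f(\omega(\mathbf x))&\text{if }x_0\ge1/2.\end{cases}$$
This function has mean zero. Any remaining coordinates are unused.

**Proof of (a).** Let $W\in\mathcal W$ have label $a$. Partition $\{(u,y):\Gamma(u)\in W\}$ by reading, in turn,

1. all entries of the matrices $u_i$ for which $W$ fixes $z_i$;
2. the variable $y_a$;
3. the entries fixed by $y_a$, if $y_a\ne\bot$.

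By (S1), only the index $a$ can make $f=-1$ on this set. Whether it does is determined by what has been read, since $\Gamma$ is constant on $y_a$. So $f$ is constant on each piece.

Each piece fixes $y_a$ and at most $kc^2+bc\le2w$ entries. Its preimage under $\omega$ is thus a disjoint union of hyperrectangles, each of volume at least
$$(2s)^{-2w}(\#\Sigma\, s^w)^{-1}\ge(8cs^3)^{-w}.$$
List all these hyperrectangles, for all members of $\mathcal W$. A point $\mathbf x$ with $\omega(\mathbf x)=(u,y)$ is covered once for each member containing $\Gamma(u)$. Since $\Gamma$ is onto, the redundancies are those of $\mathcal W$. Comparing volumes shows that the list has at most $M(\mathcal W)(8cs^3)^w$ members.

Finally, cut the $j$-th member along $x_0$ at $\tau_j$, $1/2$ and $1/2+\tau_j$, where the numbers $\tau_j\in(0,1/2)$ are distinct. This multiplies the count by four and preserves the redundancies. The resulting rules are distinct, and $g^*$ is constant on each.

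**Proof of (b).** Let $g\in\mathcal G_J$ have rules $\mathbf r_j$ and default value $g_0$, and suppose that $\ell(g^*,g)<\varepsilon$. Note that $\varepsilon\le1/(4\#\Omega)$. We may assume $g_0\le0$; otherwise we argue with $-g$ on the half $x_0\ge1/2$.

Make the following uniform choices independently: $x_0$ in $[0,1/2)$, each unused coordinate in $[0,1)$, and one period for each variable. Then choose a uniform point in each slot of each selected period. This defines a random map $\iota:\Omega\to[0,1)^d$ with $g^*\circ\iota=f$.

The image under $\iota$ of a uniform element of $\Omega$ is uniform on the half $x_0<1/2$. Consequently,
$$\mathbb E\sum_{\xi\in\Omega}\big(g(\iota(\xi))-f(\xi)\big)^2\le2\,\#\Omega\;\ell(g^*,g)<\tfrac12.$$
With probability greater than $1/2$ the sum is less than one, and then $g\circ\iota$ has the strict sign of $f$ everywhere.

On this event, consider the sets $\iota^{-1}(\mathbf r_j)$ for the rules on which $g>0$. They are disjoint product sets on which $f=1$. They cover $\{f=1\}$, because $g_0\le0$. By Lemma 3.1, one of them is non-empty and has weight at least $Gw$.

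Now fix $j$. A non-empty $\iota^{-1}(\mathbf r_j)$ can constrain $v$ only if the period chosen for $v$ meets both the corresponding side of $\mathbf r_j$ and its complement. At most two periods do so. By independence, the probability of weight at least $Gw$ is at most
$$\sum_{V:\ \sum_{v\in V}w_v\ge Gw}\ \prod_{v\in V}2s^{-w_v}\le3^{d_0-1}s^{-Gw}.$$
A union bound over $j$ gives $J\,3^{d_0-1}s^{-Gw}>1/2$, so $J>3^{-d_0}s^{Gw}$. This proves Proposition 3.1. ∎

### 3.2 A non-negative unbiased estimator

Fix a prime $p$, and put
$$\nu=2p-1,\qquad q=p(p-1),\qquad D=(\nu!)^3.$$
For a word $\theta\in\{\mathsf A,\mathsf B,\mathsf R\}^\nu$, let $n_{\mathsf A}$ and $n_{\mathsf B}$ count its letters $\mathsf A$ and $\mathsf B$. Since these are integers with sum at most $2p-1$,
$$F(\theta):=1-\frac{n_{\mathsf A}n_{\mathsf B}}q\ge0.$$
A *pattern* prescribes the letters at some positions. In our application the letter $\mathsf R$ will be expensive to read, so we need to express $F$ through patterns that rarely use it.

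**Lemma 3.2.** *The function $F$ is a linear combination of indicators of patterns, with coefficients in $D^{-1}\mathbb N$, where $\mathbb N=\{0,1,\dots\}$. Each pattern prescribes at least two positions and uses $\mathsf R$ at most twice.*

*Proof.* Read the letters of $\theta$ in a uniformly random order, and stop at the second $\mathsf R$ or at the end of the word. Let $I$ be the set of positions read before the second $\mathsf R$, or all positions if there is no second $\mathsf R$. Write $i=\#I$, and let $i_{\mathsf A},i_{\mathsf B}$ count the letters $\mathsf A,\mathsf B$ in $I$.

Let $\chi$ be the indicator that the first two letters read are $\mathsf A,\mathsf B$, in this order. Given $I$, the positions of $I$ are read in uniform order. Therefore
$$\mathbb E\chi=\frac{n_{\mathsf A}n_{\mathsf B}}{\nu(\nu-1)},\qquad \mathbb E[\chi\mid I]=\frac{i_{\mathsf A}i_{\mathsf B}}{i(i-1)}.$$
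The last ratio is taken to be zero when $i=1$, in which case the first letter is $\mathsf R$. Hence
$$\widehat F=1-\frac{\nu(\nu-1)}q\,\mathbb E[\chi\mid I]$$
is an unbiased estimator of $F(\theta)$.

It is also non-negative. If $I$ contains all positions, then $\widehat F=F(\theta)$. Otherwise $I$ contains one $\mathsf R$, so that
$$i_{\mathsf A}i_{\mathsf B}\le\frac{(i-1)^2}4\le\frac{i(i-1)}4,\qquad\text{while}\qquad\frac{\nu(\nu-1)}q=\frac{2(2p-1)}p<4.$$

For a fixed order, $\widehat F$ depends only on the letters read, and these form a pattern of the required kind. Averaging over the $\nu!$ orders gives the representation. The coefficients lie in $D^{-1}\mathbb N$ because $q$ and, for $i\ge2$, $i(i-1)$ divide $\nu!$. ∎

### 3.3 A balanced scheme

Fix positive integers $h$ and $L$ with $2^L>h$. For $0\le j\le h$, let $\Lambda_j=\{1,\dots,2^L-j\}$. Identify $\mathcal Z_0=\{0,1\}^L$ with $\Lambda_0$, and put $\mathcal Z_j=\mathcal Z_{j-1}^{\,\nu}$. The $\nu$ components of a point of $\mathcal Z_j$ are its *children*. At level $j\ge1$, we write $\ast$ for the single element of $\Lambda_{j-1}\setminus\Lambda_j$.

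Set $E_{0,v}=\{v\}$. For $j\ge1$ and $v\in\Lambda_j$, let $E_{j,v}$ consist of the points with $p$ children in $E_{j-1,v}$ and the other $p-1$ children in $E_{j-1,\ast}$. By induction, the sets $E_{j,v}$ of a given level are disjoint.

Say that a function has *size* $\kappa$ if it is a linear combination of indicators of subcubes of codimension at most $L\kappa$, with coefficients in $D^{1-\kappa}\mathbb N$. Such a function is non-negative and also has every larger size. Sums preserve size. We will use the following product rule, which is immediate from the definition: if two or more functions depend on disjoint coordinates, then their product, multiplied by any element of $D^{-1}\mathbb N$, has the sum of their sizes.

**Lemma 3.3.** *For $0\le j\le h$, there are functions $P_{j,v}$ on $\mathcal Z_j$ of size $2^j$, for $v\in\Lambda_j$, and a function $R_j$ of size $(1+jp)2^j$, such that*
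$$\sum_{v\in\Lambda_j}P_{j,v}+R_j=1\ \text{ on }\mathcal Z_j,\qquad P_{j,v}=1\ \text{ on }E_{j,v}.\tag{3.2}$$

*Proof.* Take $P_{0,v}=\mathbf 1_{\{v\}}$ and $R_0=0$. For $j\ge1$ and $z=(z^1,\dots,z^\nu)$, define
$$P_{j,v}(z)=\frac1q\sum_{i\ne i'}P_{j-1,v}(z^i)\,P_{j-1,\ast}(z^{i'}).$$
This function has size $2^j$. By (3.2) at level $j-1$ and non-negativity, each $P_{j-1,v}$ vanishes on the other sets $E_{j-1,v'}$. So on $E_{j,v}$ exactly $p(p-1)=q$ terms equal one and the others vanish, which gives $P_{j,v}=1$.

Put $R_j=1-\sum_{v\in\Lambda_j}P_{j,v}$. Given $z$, draw independent letters $\theta_1,\dots,\theta_\nu$, where $\theta_i$ equals $\mathsf A$, $\mathsf B$ or $\mathsf R$ with respective probabilities
$$\sum_{v\in\Lambda_j}P_{j-1,v}(z^i),\qquad P_{j-1,\ast}(z^i),\qquad R_{j-1}(z^i).$$
Then $R_j(z)=\mathbb E F(\theta)$.

Expand $F$ by Lemma 3.2. The probability of each pattern is a product of between $2$ and $\nu$ of the displayed functions, evaluated at distinct children. At most two of the factors are $R_{j-1}$, and the others have size $2^{j-1}$. By the product rule, $R_j$ has size
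$$2\,(1+(j-1)p)\,2^{j-1}+\nu\,2^{j-1}\le(1+jp)2^j.$$
This completes the induction. ∎

The sizes grow essentially like $2^j$. The next lemma shows that the obstruction grows like $p^j$.

**Lemma 3.4.** *The number $\#E_{j,v}$ is not divisible by $p$. For every subcube $S\subseteq\mathcal Z_j$ of codimension less than $p^j$, the residue of $\#(S\cap E_{j,v})$ modulo $p$ does not depend on $v\in\Lambda_j$.*

*Proof.* Both claims are immediate for $j=0$. The first follows by induction from
$$\#E_{j,v}=\binom{2p-1}{p}(\#E_{j-1,v})^p(\#E_{j-1,\ast})^{p-1},$$
since $p$ does not divide the binomial coefficient.

For the second, write $S=S_1\times\dots\times S_\nu$ and $e_i(v)=\#(S_i\cap E_{j-1,v})$. Let $I$ be the set of indices with $\operatorname{codim}S_i\ge p^{j-1}$. Then $\#I\le p-1$. For $i\notin I$, the induction hypothesis gives $e_i(v)\equiv\lambda_i$, independently of $v\in\Lambda_{j-1}$. Hence, modulo $p$,
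$$\#(S\cap E_{j,v})\equiv\prod_{i\notin I}\lambda_i\ \sum_{I'\subseteq I}\binom{2p-1-\#I}{p-\#I'}\prod_{i\in I'}e_i(v)\prod_{i\in I\setminus I'}e_i(\ast).$$
Suppose that $I'\ne\emptyset$. The upper index of the binomial coefficient is at least $p$. Its lower index $p-\#I'$ and the difference $p-1-\#I+\#I'$ both lie between $0$ and $p-1$. The coefficient is therefore divisible by $p$. Only the term $I'=\emptyset$ remains, and it does not involve $v$. ∎

**Proof of Theorem 2.1.** For $h\ge2$, choose a prime $p$ with $2^h<p<2^{h+1}$, by Bertrand's postulate. Put
$$L=h(h+2),\quad \kappa=(1+hp)2^h,\quad b=L\nu^h,\quad t=2^L-h,\quad k=L\kappa,\quad G=p^h/k.$$
Note that $t\ge2^{h(h+1)}\ge p^h\ge G$.

Multiply the first identity of (3.2), at level $h$, by $D^\kappa$. Its left side becomes a sum of indicators of subcubes of codimension at most $k$. They form a list $\mathcal W$ with
$$M(\mathcal W)=m(\mathcal W)=D^\kappa.$$
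Give label $a$ to the subcubes coming from $P_{h,a}$, and label $1$ to those coming from $R_h$. Take $E_a=E_{h,a}$ as targets. On $E_a$, the function $R_h$ and all $P_{h,a'}$ with $a'\ne a$ vanish. This proves (S1).

Let $\phi$ be the indicator of $E_1$, with values in $\mathbb F_p$. By Lemma 3.4 its total mass is non-zero. Moreover, a subcube $S$ of codimension less than $Gk=p^h$ with $\phi(S)\ne0$ meets all $t$ targets. This proves (S2).

Apply Proposition 3.1 with $c=b$. As $h\to\infty$, both $k$ and $\log M(\mathcal W)$ are $2^{O(h)}$. Writing $O(h)$ for terms of either sign, we also have
$$b,\ t,\ G=2^{h^2+O(h)},\qquad w=2^{2h^2+O(h)},\qquad d_0,\ \log(1/\varepsilon)=2^{3h^2+O(h)}.$$
Given a large $d$, take the largest $h$ with $d_0\le d$. Then $\log_2d=3h^2+O(h)$.

Let $s_0$ be the least integer such that
$$s_0\ge8c,\qquad s_0^w\ge4M(\mathcal W),\qquad s_0^{Gw/2}\ge3^{d_0}.$$
Then $\log s_0=2^{O(h)}$. Define $N_d=s_0^{5w}$, $\rho_d=G/20$ and $\varepsilon_d=\varepsilon$. These numbers have the announced orders.

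For $N\ge N_d$, put $s=\lfloor N^{1/(5w)}\rfloor\ge s_0$. The covering given by Proposition 3.1 is balanced, with redundancy $D^\kappa$, and has at most $s^{5w}\le N$ rules. Since $s^2\ge s+1>N^{1/(5w)}$,
$$3^{-d_0}s^{Gw}\ge s^{Gw/2}\ge N^{G/20}.$$
Part (b) of the proposition completes the proof. ∎

### 3.4 A scheme built from $T$ trees

**Proof of Theorem 2.2.** Identify $\{0,1\}^b$, for $b=\binom T2$, with the graphs on $\{1,\dots,T\}$. For each vertex $a$, put in $\mathcal W$, with label $a$, every subcube that fixes the $T-1$ possible edges at $a$ and gives $a$ even degree. Let $E_a$ be the set of graphs in which $a$ is the only vertex of even degree.

Since $T$ is odd, every graph has a vertex of even degree. So (S1) holds with $t=k=T$, and $M(\mathcal W)\le T$.

For a set $V$ of vertices, let $z(\partial V)$ be the number of edges of the graph $z$ that leave $V$. Define the real function
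$$\phi(z)=\sum_{V:\ \#V<T/2}(-1)^{\#V+z(\partial V)}.$$
We check (S2) with $G=T/4$. Let $S$ be a subcube, and consider the connected components of the graph of edges that $S$ leaves free.

If every component has fewer than $T/2$ vertices, then each vertex is incident with more than $T/2$ fixed edges. The codimension of $S$ then exceeds $T^2/4=Gk$.

Otherwise one component $H_0$ has more than $T/2$ vertices. The term indexed by $V$ sums to zero over $S$ unless $V$ is a union of components. The unions of size less than $T/2$ are exactly those that avoid $H_0$. Hence
$$\phi(S)=\#S\prod_{H\ne H_0}\big(1+(-1)^{\#H+z(\partial H)}\big),$$
where the product runs over the other components and $z(\partial H)$ is fixed by $S$. In particular, $\phi(\{0,1\}^b)=2^b\ne0$.

Suppose that $\phi(S)\ne0$, and let $a\in H_0$. Choose a rooted spanning tree of free edges in each component, with root $a$ in $H_0$. Fix the other free edges arbitrarily. Setting the tree edges from the leaves towards the roots, we can give odd degree to every vertex that is not a root.

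In a component $H\ne H_0$, the degrees sum to $z(\partial H)\equiv\#H$ modulo $2$, so its root has odd degree too. Thus all vertices except $a$ have odd degree, and $S$ meets $E_a$. This holds for more than $T/2$ vertices $a$, which proves (S2).

Apply Proposition 3.1 with $c=T$, so that $w=T^3$ and $d_0\le T^4$. The rules arising from label $a$ are leaves of a single tree. That tree cuts into slots the coordinates of the matrices attached to the edges at $a$, then the coordinate of $y_a$, then the coordinates specified by $y_a$. It finally splits $x_0$.

Choose the largest $s$ with $4T(8Ts^3)^w\le N$. Then $3^{-d_0}s^{Gw}$ is at least $N^{T/12}$ times a positive constant depending only on $T$. For large $N$, this exceeds $N^{T/13}$. ∎

## 4 Illustrations

### 4.1 An unbalanced covering

Consider the AND–OR function $\gamma$ alone, in dimension $d=c^2$, with $s$ periods in each coordinate. Its certificates give an exact covering with $(c+c^c)s^c$ rules.

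The sum of $(-1)^{|u|}$ over $\gamma^{-1}(0)$ is non-zero. Every partition of this set into subcubes therefore contains a single point as a cell. The argument for Proposition 3.1(b) then shows that an exact partition needs of the order of $s^{c^2}$ rules.

This classical example has exponent $c=\sqrt d$, but its redundancy ratio is $c^c$. Theorem 2.2 obtains an exponent of the same order $c$ with redundancy $O(c)$, and Theorem 2.1 obtains it with ratio one. Both do so in dimension polynomial in $c$.

### 4.2 The arithmetic obstruction with five features

In $\{0,1\}^5$, take the $20$ subcubes $\{z_i=1,\ z_{i'}=0\}$ with $i\ne i'$. A point with $j$ ones lies in $j(5-j)$ of them. Add two copies of each point with one or four ones, and six copies of each constant point. Every point is now covered exactly six times.

No sublist is a partition. Indeed, the ten points with three ones are covered only by the original subcubes, each of which contains exactly three of them. This is the obstruction of Lemma 3.4 for $p=3$. Section 3.3 amplifies it so that it survives extensive subdivision of the subcubes.

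## 5 Conclusion and perspectives

The gain of coverings over partitions in Margot et al. (2019) can be raised from a factor linear in $d$ to a power $d^{1/3-o(1)}$ of the number of rules. This holds for a uniform design, exactly homogeneous rules and a redundancy ratio equal to one. A small ratio $M/m$ therefore does not make a covering polynomially equivalent to a partition. For exact coverings taken from $T$ trees in dimension $d\ge T^4$, the exponent is determined up to a constant factor.

These are existence results in high dimension, and we do not claim that the Covering Algorithm finds our coverings. Three questions remain open here. The best exponent for balanced coverings lies between $d^{1/3-o(1)}$ and $d$. We do not know whether the separation persists at a risk level independent of $d$. Nor do we know whether $M(\mathcal C)\le2$ already permits an unbounded exponent when the rules do not come from a bounded number of trees.

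## Appendix

### Proof of Proposition 2.1

1. The sides of the rules cut each axis into at most $2N+1$ intervals. Each cell of the resulting grid lies in a rule.

2. No point lies in $m+1$ rules. The non-empty intersections of $m$ rules therefore form a partition into hyperrectangles, on each of which $g^*$ is constant.

3. Consider a tree containing some rules of $\mathcal C$, and mark these nodes. Call a node *branching* if both its child subtrees contain a marked node. There are at most $N-1$ branching nodes. Let $V$ consist of the root, the marked nodes and the children of the branching nodes, so that $\#V\le3N$.

   For $v\in V$, consider the maximal elements of $V$ strictly below $v$. If there are at least two, their lowest common ancestor is branching, so they are its two children. In every case, their union is empty or is a hyperrectangle. Removing it from $v$ leaves a disjoint union of at most $2d$ hyperrectangles.

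   We obtain a partition into at most $6dN$ hyperrectangles in which every marked node is a union of cells. The common refinement over the trees has at most $(6dN)^T$ cells, and each lies in a rule of $\mathcal C$. ∎

### Proof of Corollary 2.1

Write $\mathbb Q_n,\mathbb E_n,\mathbb V_n$ for empirical probabilities, means and variances. Let $\sigma_n^2$ be the smallest empirical variance of $Y$ among the rules of $\mathcal C$ that contain an observation, and put $\beta_n=n^{-1/5}$. Let $\mathcal C_n$ consist of the rules that pass the coverage and significance tests of Margot et al. (2019):
$$\mathbb Q_n(\mathbf r)>n^{-\alpha},\qquad \beta_n\big|\mathbb E_n[Y\mid\mathbf r]-\mathbb E_nY\big|\ge\sqrt{(\mathbb V_n(Y\mid\mathbf r)-\sigma_n^2)_+}.$$

The covering is fixed and finite, its rules have positive volume, and $g^*$ is constant on each. Therefore $\sigma_n^2$ and all the variances $\mathbb V_n(Y\mid\mathbf r)$ equal $\sigma^2+O_{\mathbb P}(n^{-1/2})$. Moreover, $|\mathbb E_n[Y\mid\mathbf r]-\mathbb E_nY|\to1$, because $g^*=\pm1$ has mean zero. So $\mathcal C_n=\mathcal C$ with probability tending to one, and every rule is significant.

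On this event nothing is uncovered, and the redundancy ratio is a constant. The Donsker and partitioning-number conditions hold because only finitely many rules and generated partitions can occur. This proves the first claim.

For the second, on the event $J_n\le N^\rho$ the excess risk is at least the positive constant given by the theorem. Consistency forces the probability of this event to tend to zero. ∎
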